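# A Short Proof of the Existence of Constrained Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem stated by Boufous, El-Azouzi, Touati, Altman and Bouhtou: a finite game has a constrained correlated equilibrium whenever the players share a non-empty, compact and convex set of feasible distributions over action profiles. First, we prove an elementary inequality showing that the deviations of different players cannot nearly cancel. Second, we deduce the theorem from a Nash equilibrium of an auxiliary game without coupled constraints. No Slater condition is needed, and under the same hypotheses the equilibrium also withstands feasible randomized deviations. Finally, we describe two gaps in the original argument, which the new proof avoids.

## I. Introduction

In a correlated equilibrium [2], [3], a device sends private signals to the players, and nobody gains by changing the way she responds to her signal. Boufous *et al.* [7] add a coupled constraint to this model. The distribution over action profiles must lie in a set $\mathcal C$, and deviations that take it outside $\mathcal C$ are disregarded. Their existence theorem [7, Theorem 2] asserts that a finite game has such a constrained correlated equilibrium if $\mathcal C$ is non-empty, compact and convex.

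The difficulty is that the set of feasible deviations varies discontinuously with the distribution. The argument in [7] adapts Nash's map [13] by summing over feasible deviations, and then analyzes its fixed points case by case. That map can be discontinuous, so Brouwer's theorem does not apply to it. The related existence results known to us need additional feasibility assumptions, and we know of no earlier complete proof under the hypotheses of [7] alone.

Our contribution is a proof in which feasible deviations play no part until the last line. We let the players deviate freely and charge them a common tax on action profiles. Two short lemmas of linear algebra show that a bounded tax suffices to remove every gain from deviating. The theorem then follows by adding up the players' payoffs at a Nash equilibrium of an auxiliary game. Brouwer's theorem is the only non-elementary result used. The same proof gives existence in the mixed extension of the game.

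Section II discusses earlier work and Section III fixes the model. Section IV proves the two lemmas and Section V proves existence. Section VI contains examples and the comparison with [7]. Section VII closes with open questions.

## II. Related Work

Correlated equilibria and the reduction to canonical devices are due to Aumann [2], [3]. Hart and Schmeidler [11] and Nau and McCardle [14] proved existence without constraints by linear duality. The view of deviations as Markov chains on the players' action sets comes from these works and from Myerson's dual reduction [12]. Awaya and Krishna [4] recently showed that almost every distribution is a strict correlated equilibrium of a common-interest game. Our tax is likewise common to all players, but it has to offset given utilities.

For games with constraints, the closest work is [7], whose model and theorem we take up. Bernasconi *et al.* [6] allow player-specific linear constraints and randomized deviations. They prove existence, and bound Lagrange multipliers, assuming that every player has a strictly feasible deviation from every distribution. In [5], computing an approximate equilibrium is shown to be PPAD-complete under the promise that feasible deviations always exist. Ni, Maddux and Kamgarpour [15] obtain existence in Markov games with common constraints under a weakened Slater-type condition.

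Several ideas in our proof are classical. The fictitious player who sets prices is borrowed from Arrow and Debreu [1], and the multiplier shared by all players from Rosen's normalized equilibria [16]. Lemma 1 is in the spirit of the invariant-polygon argument of Dmitriev and Dynkin [9] for eigenvalues of stochastic matrices. Lemma 2 has the form of the estimates for sums of commuting operators studied, for instance, by Dore and Venni [10]. None of these results is assumed below.

## III. Constrained Correlated Equilibria and Nash Equilibria

The finite game $G$ has players $i\in\mathcal N=\{1,\dots,n\}$, action sets $\mathcal A_i$ and utilities $u_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Put $m=|\mathcal A|$. We regard utilities and distributions as vectors of $\mathbb R^{\mathcal A}$, so the expected utility of $p\in\Delta(\mathcal A)$ is $u_i\cdot p$. Throughout,

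$$\|x\|=\sum_{a\in\mathcal A}|x(a)|,$$

and linear maps carry the induced operator norm.

### A. Constrained correlated equilibrium

A correlation device consists of a finite probability space $(\Omega,q)$ and a partition $\mathcal P_i$ of $\Omega$ for each player. A strategy of player $i$ is a map $\alpha_i:\Omega\to\mathcal A_i$ that is constant on each cell of $\mathcal P_i$. For a profile $\alpha$, let $p_\alpha$ be the law of $\alpha(\omega)$. Fix a feasible set $\mathcal C\subseteq\Delta(\mathcal A)$.

**Definition 1** ([7]). *A device and a profile $\alpha$ form a constrained correlated equilibrium if $p_\alpha\in\mathcal C$ and, for every player $i$ and strategy $\alpha_i'$,*

$$p_{(\alpha_i',\alpha_{-i})}\in\mathcal C\quad\Longrightarrow\quad u_i\cdot p_{(\alpha_i',\alpha_{-i})}\le u_i\cdot p_\alpha .$$

*In that case $p_\alpha$ is a constrained correlated equilibrium distribution.*

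The definition for the mixed extension $\Delta G$ is the same, except that strategies take values in $\Delta(\mathcal A_i)$ and the players draw their actions independently given $\omega$.

The *canonical device* of $p$ draws $a\in\mathcal A$ according to $p$ and reveals $a_i$ to player $i$. In the *obedient* profile, everyone plays the action revealed to her.

### B. Nash equilibrium with affine payoffs

We use the following standard special case of the theorems in [8], [16].

**Fact.** *Suppose each of finitely many players $k$ chooses $x_k$ in a non-empty compact convex subset $X_k$ of a Euclidean space. Suppose her payoff is $F_k(x_{-k})\cdot x_k+h_k(x_{-k})$, with $F_k$ continuous. Then a pure Nash equilibrium exists.*

Indeed, let $\pi_k$ be the Euclidean projection onto $X_k$. By Brouwer's theorem, the continuous self-map $x\mapsto(\pi_k(x_k+F_k(x_{-k})))_k$ of $\prod_kX_k$ has a fixed point. There, $F_k(x_{-k})\cdot(y-x_k)\le0$ for all $k$ and $y\in X_k$.

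## IV. Deviations as Commuting Linear Maps

A *deviation* of player $i$ is a map $\sigma:\mathcal A_i\to\Delta(\mathcal A_i)$. It acts on $\mathbb R^{\mathcal A}$ by

$$(T_\sigma x)(a)=\sum_{b_i\in\mathcal A_i}\sigma(b_i)(a_i)\,x(b_i,a_{-i}).$$

Thus $T_\sigma p$ is the law obtained by drawing a profile $b$ from $p$ and replacing $b_i$ with an action drawn from $\sigma(b_i)$. A *pure* deviation is a map $\beta:\mathcal A_i\to\mathcal A_i$, with actions identified with point masses.

Let $\mathcal T_i$ be the set of the matrices $T_\sigma$ of player $i$. It is compact and convex, and it contains the identity $I$. Matrices of different players commute, because they act on different coordinates of the action profile.

Call a linear map $M:W\to W$ on a subspace $W\subseteq\mathbb R^{\mathcal A}$ *dissipative* if $\|e^{tM}\|\le1$ for all $t\ge0$. This property passes to positive multiples and to restrictions to invariant subspaces. Each $T\in\mathcal T_i$ is column-stochastic, so $\|T\|=1$ and

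$$\|e^{t(T-I)}\|\le e^{-t}e^{t\|T\|}=1 .$$

Hence $T-I$ is dissipative.

The first lemma controls a dissipative map by its trace.

**Lemma 1.** *There is a constant $c>0$, depending only on $m$, such that every dissipative map $M$ on every subspace $W\subseteq\mathbb R^{\mathcal A}$ satisfies $\|M\|\le-c\operatorname{tr}M$.*

**Proof of Lemma 1.** We first show that $\operatorname{tr}M\ge0$ forces $M=0$. The unit ball $B$ of $W$ is a polytope. For $t\ge0$, the map $e^{tM}$ sends $B$ into $B$ and multiplies volume in $W$ by $e^{t\operatorname{tr}M}\ge1$. Hence $e^{tM}B=B$, and $e^{tM}$ permutes the finitely many vertices of $B$. By continuity in $t$, it fixes each of them. The vertices span $W$, so $M=0$.

The constant comes from compactness. Encode $(W,M)$ by the $m\times m$ matrices $(P,X)$, where $P$ is the orthogonal projection onto $W$ and $X=MP$. Then $\operatorname{tr}X=\operatorname{tr}M$ and $\|M\|\le\|X\|$. The pairs that arise are exactly those satisfying the closed conditions

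$$P=P^2=P^\top,\qquad X=PXP,\qquad \|e^{tX}Px\|\le\|Px\|\quad\text{for all }x\text{ and }t\ge0 .$$

Those with $\|X\|=1$ form a compact set. On it, $\operatorname{tr}X$ is continuous and negative, hence at most $-1/c$ for some $c>0$. The claim follows by scaling. ∎

The second lemma says that commuting dissipative maps cannot nearly cancel at any vector.

**Lemma 2.** *There is a constant $K$, depending only on $m$, such that any commuting dissipative maps $L_1,\dots,L_n$ on $\mathbb R^{\mathcal A}$, with sum $L$, satisfy*

$$\sum_i\|L_ix\|\le K\|Lx\|\qquad\text{for all }x .\tag{1}$$

**Proof of Lemma 2.** Set $b=cm$, $K_0=0$ and $K_k=(1+b)^2K_{k-1}+b(2+b)$. We show by induction on $k$ that (1) holds with constant $K_k$ for commuting dissipative maps on any subspace $W$ of dimension at most $k$. Then $K=K_m$ works. The case $W=\{0\}$ is trivial.

Let $\lambda\in\mathbb C$ be an eigenvalue of $L:W\to W$ of largest modulus. By Lemma 1,

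$$\sum_i\|L_i\|\le-c\operatorname{tr}L\le b|\lambda| .$$

If $\lambda=0$, every $L_i$ vanishes and (1) holds. Otherwise, divide all the $L_i$ by $|\lambda|$, which does not affect (1). We then have $|\lambda|=1$ and $\|L\|\le\sum_i\|L_i\|\le b$. Define the real maps

$$S=2(\operatorname{Re}\lambda)I-L,\qquad Q=I-SL=(L-\lambda I)(L-\bar\lambda I).$$

They satisfy $\|S\|\le2+b$ and $\|Q\|\le(1+b)^2$.

The map $Q$ is singular and commutes with every $L_i$. So $QW$ is a proper subspace of $W$, invariant under every $L_i$, and the induction hypothesis applies to it. Since $x=Qx+SLx$ and $LQ=QL$,

$$\begin{aligned}
\sum_i\|L_ix\|&\le\sum_i\|L_iQx\|+\sum_i\|L_iSLx\|\\
&\le K_{k-1}\|QLx\|+b(2+b)\|Lx\|\ \le\ K_k\|Lx\| .\qquad\blacksquare
\end{aligned}$$

## V. Equilibria under Constraints on Distributions

### A. Reduction to canonical devices

The next statement is [7, Theorem 1], with the requirement $p\in\mathcal C$ made explicit. For completeness we give the argument of [7] in condensed form.

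**Proposition 1.** *A distribution $p$ is a constrained correlated equilibrium distribution if and only if $p\in\mathcal C$ and, for every player $i$ and every pure deviation $\beta$ of hers,*

$$T_\beta p\in\mathcal C\quad\Longrightarrow\quad u_i\cdot T_\beta p\le u_i\cdot p .$$

**Proof of Proposition 1.** For any device and any profile $\alpha$ with law $p$, the map $\beta\circ\alpha_i$ is a strategy, and $(\beta\circ\alpha_i,\alpha_{-i})$ has law $T_\beta p$. This gives necessity. For the canonical device of $p$ and the obedient profile $\alpha$, every strategy of player $i$ has the form $\beta\circ\alpha_i$. This gives sufficiency. ∎

### B. Existence

Let $U=\max_{i,a}|u_i(a)|$ and $\kappa=KU$, with $K$ from Lemma 2. The first assertion below is [7, Theorem 2].

**Theorem 1.** *For every finite game $G$ and every non-empty compact convex set $\mathcal C\subseteq\Delta(\mathcal A)$, there is a constrained correlated equilibrium. Moreover, its distribution $p$ can be chosen together with a tax $\eta\in[-\kappa,\kappa]^{\mathcal A}$ such that*

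$$\eta\cdot(p'-p)\le0\qquad\text{for all }p'\in\mathcal C,\tag{2}$$

$$(u_i-\eta)\cdot(Tp-p)\le0\qquad\text{for all }i\in\mathcal N,\ T\in\mathcal T_i.\tag{3}$$

**Proof of Theorem 1.** Consider the following game with $n+2$ players, where $L_i=T_i-I$ and $L=\sum_iL_i$.

| Player | Chooses | Payoff |
|---|---|---|
| each $i\in\mathcal N$ | $T_i\in\mathcal T_i$ | $v_i=(u_i-\eta)\cdot L_ip$ |
| mediator | $p\in\mathcal C$ | $\eta\cdot p$ |
| regulator | $\eta\in[-\kappa,\kappa]^{\mathcal A}$ | $\eta\cdot Lp$ |

The strategy sets are non-empty, compact and convex. Each payoff is a polynomial that is affine in its owner's choice. By the Fact, there is a Nash equilibrium $(T_1,\dots,T_n,p,\eta)$.

The mediator's optimality is (2). The regulator's optimality gives $\eta\cdot Lp=\kappa\|Lp\|$. The $L_i$ commute and are dissipative, so Lemma 2 yields

$$\sum_iv_i=\sum_iu_i\cdot L_ip-\kappa\|Lp\|\le U\Big(\sum_i\|L_ip\|-K\|Lp\|\Big)\le0 .$$

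Each $v_i$ is non-negative, since player $i$ could choose $I$. Hence every $v_i$ is zero. As $v_i$ is the best payoff available to player $i$, (3) follows.

Finally, let $T\in\mathcal T_i$ satisfy $Tp\in\mathcal C$. By (3) and then (2),

$$u_i\cdot(Tp-p)\le\eta\cdot(Tp-p)\le0 .\tag{4}$$

By Proposition 1, $p$ is a constrained correlated equilibrium distribution. ∎

Condition (3) says that $p$ is an ordinary correlated equilibrium distribution of the game with utilities $u_i-\eta$. Condition (2) says that no feasible distribution has a larger expected tax. The bound $\kappa$ does not depend on $\mathcal C$.

### C. The mixed extension

It is shown in [7, Theorem 3] that constrained correlated equilibrium distributions of $\Delta G$ are also those of $G$. Existence for $\Delta G$ is therefore the stronger statement, and it needs no further work.

**Corollary 1.** *If $G$ is finite and $\mathcal C$ is non-empty, compact and convex, then $\Delta G$ has a constrained correlated equilibrium.*

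**Proof of Corollary 1.** Take $p$ from Theorem 1, its canonical device and the obedient profile. A strategy of player $i$ in the mixed extension is a deviation $\sigma$, and against obedient opponents it induces $T_\sigma p$. Inequality (4) covers every such $\sigma$ with $T_\sigma p\in\mathcal C$. ∎

## VI. Examples

We first exhibit a tax in one of the numerical examples of [7].

**Example 1.** In the game of Chicken, the profiles $(P,P)$, $(P,A)$, $(A,P)$, $(A,A)$ have payoffs $(8,8)$, $(3,10)$, $(10,3)$, $(0,0)$. Let $w=u_1+u_2$ and $\mathcal C=\{p:w\cdot p\ge15\}$. Take

$$p=\left(\tfrac23,\tfrac16,\tfrac16,0\right),\qquad\eta=-\tfrac23w .$$

Since $w\cdot p=15$, condition (2) holds. In the taxed game, both actions pay $56/3$ against $P$. Against $A$, action $P$ pays $35/3$ and action $A$ pays $0$. So $P$ is always a best reply, and $A$ is recommended only when the opponent plays $P$. This gives (3), and $p$ is a constrained correlated equilibrium distribution. Without the constraint it is not an equilibrium, because always playing $A$ gains $5/6$.

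We now turn to the argument of [7]. It applies Brouwer's theorem on $\mathcal C$ to

$$g(p)=\frac{p+\sum\varphi_{i,\beta}(p)\,T_\beta p}{1+\sum\varphi_{i,\beta}(p)},\qquad\varphi_{i,\beta}(p)=\max\{0,\ u_i\cdot(T_\beta p-p)\},$$

where the sums run over players $i$ and their pure deviations $\beta$ with $T_\beta p\in\mathcal C$. The first gap is that $g$ need not be continuous.

**Example 2.** Player 1 has actions $\{0,1\}$ and utility $a_1$, and player 2 has a single action. Identify a distribution with the probability $s$ of action $1$, and let $\mathcal C=[0,3/4]$. The four pure deviations of player 1 send $s$ to $s$, $0$, $1$ and $1-s$. For $s<1/4$, none is both feasible and profitable, so $g(s)=s$. At $s=1/4$, the last one becomes feasible and gains $1/2$. Hence

$$g(1/4)=\frac{\frac14+\frac12\cdot\frac34}{1+\frac12}=\frac5{12}\ne\frac14=\lim_{s\uparrow1/4}g(s).$$

The second gap is in Case 2 of the proof of [7, Theorem 2]. The equation $g(p)=p$ reads $\sum_iL_ip=0$, where now $L_i=\sum_\beta\varphi_{i,\beta}(p)(T_\beta-I)$, summed over feasible $\beta$. The proof applies $u_i$ to this identity while also using $i$ as the summation index. This overlooks the effect of the other players' deviations on $u_i$. The step becomes valid once one knows that each $L_ip$ vanishes separately, which is the case $Lp=0$ of Lemma 2.

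## VII. Conclusion

We have proved the existence theorem of [7] under its original hypotheses: a finite game and a common non-empty compact convex feasible set. The proof combines inequality (1) with one Nash equilibrium of an auxiliary game. It also covers randomized deviations and supports the equilibrium by a bounded common tax.

The constant $K$ is obtained by compactness, and we have not determined how its best value grows with $m$. It would also be interesting to know whether the tax can be adjusted over time so that learning dynamics approach constrained correlated equilibria.

## References

[1] K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22:265–290, 1954.

[2] R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1:67–96, 1974.

[3] R. J. Aumann. Correlated equilibrium as an expression of Bayesian rationality. *Econometrica*, 55:1–18, 1987.

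[4] Y. Awaya and V. Krishna. Correlated equilibrium: Anything goes. arXiv:2612.26748, 2026.

[5] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. The complexity of correlated equilibria in generalized games. arXiv:2506.01899, 2025.

[6] M. Bernasconi, M. Castiglioni, A. Marchesi, F. Trovò, and N. Gatti. Constrained Phi-equilibria. arXiv:2301.13600, 2023.

[7] O. Boufous, R. El-Azouzi, M. Touati, E. Altman, and M. Bouhtou. Constrained correlated equilibria. arXiv:2309.05218, 2023.

[8] G. Debreu. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences*, 38:886–893, 1952.

[9] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10:167–184, 1946.

[10] G. Dore and A. Venni. On the closedness of the sum of two closed operators. *Mathematische Zeitschrift*, 196:189–201, 1987.

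[11] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14:18–25, 1989.

[12] R. B. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, 21:183–202, 1997.

[13] J. Nash. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

[14] R. F. Nau and K. F. McCardle. Coherent behavior in noncooperative games. *Journal of Economic Theory*, 50:424–444, 1990.

[15] T. Ni, A. Maddux, and M. Kamgarpour. On the characterization and existence of constrained correlated equilibria in Markov games. Preprint, 2025. Cited from memory.

[16] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33:520–534, 1965.
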